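\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\sA}{\mathcal{A}}
\DeclareMathOperator{\hgt}{ht}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}{Definition}

\begin{document}
\title{Short Proofs of Uniqueness in\\ Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsity reduces the number of intensity measurements needed to identify a
signal. Ohlsson and Eldar showed that the $2k$-complement property, and hence
$4k-1$ suitable measurements, guarantee uniqueness of a real $k$-sparse signal.
We prove this result in full, and also the sharp generic bound $2k$, in a few
lines each. Their second result, on Fourier magnitudes, is false as stated. We
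correct it and give an elementary proof for all signals with collision free
support whose nonzero entries are not all of one magnitude. The proof does not
use the Bekir--Golomb classification of sets with equal differences, on which
the earlier argument rests. Signals of constant magnitude are covered for
$k\le5$. For $k\ge7$ they still require that classification.
\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, sparsity, complement property, autocorrelation.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} optical detector records the intensity of a wave and
discards its phase. Before trying to reconstruct an object from such data, one
would like to know that only one object fits them. This is the uniqueness
question of \textit{phase retrieval}.

For real signals and real measurement vectors, Balan, Casazza and Edidin
\cite{BCE} answered the question by means of the complement property. For
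$k$-sparse signals, Li and Voroninski \cite{LV} showed that $4k-1$ generic
measurements suffice. Ohlsson and Eldar \cite[Thm.~4, Cor.~5]{OE} derived this
count from a sparse version of the complement property, using the dense theorem
and a union bound for Gaussian vectors. A deterministic scheme with $4k-1$
measurements appears in \cite{Nakos}. The sharp count $2k$ is due to Wang and
Xu \cite{WX} and to Ak\c{c}akaya and Tarokh \cite{AT}. The proof in \cite{WX}
computes the rank of a block matrix in three cases.

Fourier magnitudes are harder. The argument for \cite[Thm.~7]{OE} first
recovers the autocorrelation and then invokes Ranieri \textit{et al.}
\cite{RCLV} to recover the signal. That paper in turn uses the theorem of Bekir
and Golomb \cite{BG}, which classifies the sets with distinct differences that
are not determined by those differences. The exceptions have six points
\cite{Bloom} and need separate treatment. Beinert and Plonka
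\cite[Thm.~3.1]{BP} found an elementary argument that avoids \cite{BG}, but it
requires the first and last nonzero entries to differ in magnitude.

This letter makes two contributions. The first is a short, self-contained
treatment of the real case. It covers the theorem of \cite{OE} at full
strength, an explicit ensemble with $4k-1$ vectors, and a proof of the bound
$2k$ with no rank computation and no cases. The second contains the main new
idea. We run the comparison of \cite{BP} along every direction of the Newton
polygon of the signal, rather than only from its two ends. It then works as
soon as \textit{any} two nonzero entries differ in magnitude. This gives a
corrected form of \cite[Thm.~7]{OE} without using \cite{RCLV} or \cite{BG}.

\section{The Phase Retrieval Problem}
Given vectors $\Phi=\{\varphi_n\}_{n=1}^N$, we observe
\begin{equation}
(\sA(\x))(n)=|\langle\varphi_n,\x\rangle|^2,\quad n=1,\dots,N,
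\end{equation}
for an unknown $\x\in\R^M$. We index $\x$ by $0,\dots,M-1$ and extend it by
zero to $\Z$. The number of its nonzero entries is $\|\x\|_0$, and $\x$ is
$k$-sparse if $\|\x\|_0\le k$. Throughout, $k\ge1$.

\subsection{Real Measurement Vectors}
When $\varphi_n\in\R^M$, uniqueness is understood up to sign. The relevant
condition is the following.

\begin{df}[$m$-complement property \cite{OE}]
The collection $\Phi$ has the $m$-complement property if, whenever the vectors
are restricted to a set of $m$ coordinates and split into two groups, one of
the groups spans $\R^m$.
\end{df}

\subsection{Fourier Measurement Vectors}
Fix a transform length $P\ge2M-1$ and put $\omega=e^{-2\pi\mathrm{i}/P}$. The
choice in \cite{OE} is $P=2M$. The measurement at the frequency $\nu$ is
\begin{equation}\label{eq:wk}
\Big|\sum_j\x(j)\omega^{\nu j}\Big|^2=\sum_{|d|<M}a(d)\omega^{\nu d},
\end{equation}
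where $a(d)=\sum_j\x(j)\x(j+d)=a(-d)$ is the autocorrelation. It is unaffected
by a sign change, a shift or a mirroring. We therefore write $\xt\sim\x$ if
$\xt(j)=\epsilon\,\x(c+\eta j)$ for all $j$, with $c\in\Z$ and
$\epsilon,\eta\in\{\pm1\}$.

\begin{df}[Collision free support \cite{RCLV}]\label{def:cf}
The support of $\x$ is collision free if every nonzero integer is a difference
of two support indices in at most one way. Equivalently, the sum $i+j$ of two
support indices, possibly equal, determines $\{i,j\}$.
\end{df}

\section{Uniqueness for Sparse Signals}
We treat real measurement vectors first and Fourier magnitudes in
Section~\ref{sec:fourier}. The two parts are independent.

\subsection{Real Measurement Vectors and a Sparse Signal}
Everything here follows from the observation, used in \cite{BCE}, that
$\sA(\x)=\sA(\xt)$ means
\begin{equation}\label{eq:factor}
\langle\varphi_n,\x-\xt\rangle\,\langle\varphi_n,\x+\xt\rangle=0,
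\quad n=1,\dots,N.
\end{equation}

\begin{thm}[Uniqueness in the real case {\cite[Thm.~4]{OE}}]\label{thm:real}
Let $\Phi$ have the $m$-complement property, where $m=\min(2k,M)$. If $\x$ and
$\xt$ are $k$-sparse and $\sA(\x)=\sA(\xt)$, then $\xt=\pm\x$. In particular,
$\pm\x$ are the only sparsest vectors that fit the data.
\end{thm}
\begin{proof}
Restrict all vectors to $m$ coordinates that contain both supports. By
\eqref{eq:factor}, the $\varphi_n$ split into a group orthogonal to $\x-\xt$
and a group orthogonal to $\x+\xt$. One group spans $\R^m$, so one of these
two vectors is zero.
\end{proof}

This is the argument of \cite{BCE}, applied directly to sparse vectors. The
next statement contains \cite[Cor.~5, Lem.~6]{OE}.

\begin{cor}
Every $k$-sparse vector is determined up to sign, among $k$-sparse vectors, by
$N=\min(4k-1,2M-1)$ measurements. One may take $\varphi_n(j)=1/(n+j)$ or, with
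probability one, independent standard Gaussian vectors.
\end{cor}
\begin{proof}
Since $N=2m-1$, one group of any split has at least $m$ vectors. The
$m$-complement property therefore holds if all $m\times m$ minors of
$[\varphi_n(j)]$ are nonzero. Each minor is a nonzero polynomial in the
entries, which settles the Gaussian case. For the explicit ensemble, a
nontrivial combination of $m$ of the functions $1/(t+j)$ has a nonzero
numerator of degree less than $m$. It cannot vanish at $m$ points $t=n$.
\end{proof}

For Gaussian vectors, \eqref{eq:factor} gives the better count of
\cite{WX,AT} just as quickly.

\begin{thm}[$2k$ measurements]
Let $N\ge2k$, and let the $NM$ entries of $\Phi$ be algebraically independent
over $\Q$. Then $\sA$ is injective up to sign on $k$-sparse vectors.
\end{thm}
\begin{proof}
Suppose that $k$-sparse vectors $\x\ne\pm\xt$ satisfy \eqref{eq:factor}. Scale
both by a common factor so that some entry equals $1$. Their entries then lie
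in a field $F$ generated over $\Q$ by at most $2k-1$ numbers. Each $\varphi_n$
is orthogonal to one of the nonzero vectors $\x\pm\xt\in F^M$, so one of its
entries is an $F$-linear combination of the others. All $NM$ entries thus lie
in a field generated by at most $2k-1+N(M-1)<NM$ numbers. This contradicts
their algebraic independence.
\end{proof}

Independent Gaussian entries satisfy the hypothesis almost surely, because
there are only countably many rational polynomials. The proof is an algebraic
form of the dimension count used for complex signals in \cite{BCE,WX}.

\subsection{Fourier Magnitude Measurements and a Sparse Signal}
\label{sec:fourier}
Let $k=\|\x\|_0$. The claim of \cite[Thm.~7]{OE} is that, for $P=2M$, any $N$
frequencies determine a collision free $\x$ if $N$ is a prime larger than
$2(k^2-k+1)$. An exception is made when $k=6$ and all nonzero entries are
equal. Collisions are defined in \cite[Def.~3]{OE} through the values of $\x$,
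by requiring
\begin{equation}\label{eq:values}
\x(j_1)-\x(j_2)\ne\x(j_3)-\x(j_4)
\end{equation}
for distinct support indices $j_1,\dots,j_4$, whereas the proof uses
Definition~\ref{def:cf}. Four examples show what has to be corrected or made
explicit. They remain valid if circular shifts are also regarded as trivial.

\begin{enumerate}
\item \textit{A prime $N$ is not enough, under either definition.} Take
$M=14$, $P=28$ and the seven frequencies $0,4,\dots,24$. With $\delta_j$ the
unit vectors, $\delta_0+2\delta_7$ and $3\delta_0$ both give the value $9$ at
all seven.
\item \textit{Condition \eqref{eq:values} cannot replace
Definition~\ref{def:cf}.} The vectors $(1,5,6)$ and $(2,7,3)$ satisfy it and
have the same autocorrelation.
\item \textit{Competing signals must be $k$-sparse.} The vectors $(6,-7,0,1)$
and $(3,-8,3,2)$ have the same autocorrelation.
\item \textit{Under Definition~\ref{def:cf}, the exception for $k=6$ must refer
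to magnitudes.} Bloom's collision free sets $\{0,1,4,10,12,17\}$ and
$\{0,1,8,11,13,17\}$ have the same differences \cite{Bloom}. Placing $(-1)^j$
at each index $j$ gives inequivalent signals with unequal entries and the same
autocorrelation.
\end{enumerate}

With these corrections the statement reads as follows.

\begin{thm}[Uniqueness from Fourier magnitudes]\label{thm:fourier}
Let $\x\in\R^M$ have $k$ nonzero entries and collision free support. Assume
that
\begin{itemize}
\item the nonzero entries are not all of the same magnitude, or
\item $k\le5$.
\end{itemize}
If $\xt$ is $k$-sparse and has the same Fourier magnitudes as $\x$ at
$\nu=0,1,\dots,k^2-k$, then $\xt\sim\x$. If $P$ is prime, any $2(k^2-k)+1$
frequencies that are distinct modulo $P$ may be used instead.
\end{thm}

Condition \eqref{eq:values} implies one of the two assumptions. Indeed, five
real entries of the same magnitude contain two disjoint pairs of equal
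entries, which violates \eqref{eq:values}. The theorem thus covers every
signal allowed by \cite[Def.~3]{OE} whose support is collision free, with no
exception at $k=6$.

The work is in the following lemma.

\begin{lem}\label{lem:main}
Let $\x$ be as in Theorem~\ref{thm:fourier}. If $\xt$ is $k$-sparse and has
the same autocorrelation $a$, then $\xt\sim\x$.
\end{lem}

Step~1 of the proof uses a squaring identity familiar from the recovery of
numbers from their pairwise sums \cite{LM}. Step~2 is the comparison of
\cite{BP}, carried out in a tilted order. Step~3 varies the tilt.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We have $a(d)\ne0$ at exactly $k^2-k+1$ lags. To produce that many, $\xt$ must
also have $k$ nonzero entries and collision free support, with the same
differences as $\x$. Hence both signals satisfy
\begin{equation}\label{eq:single}
a(i-j)=\x(i)\x(j)\quad\text{for $i\ne j$ in the support.}
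\end{equation}
It suffices to show that $|\xt|=|\x|$ entrywise after a shift and possibly a
mirroring. A sign change then makes one nonzero entry agree, and
\eqref{eq:single} makes all the others agree.

\textit{Step 1: The two signals have the same multiset of magnitudes.}
Put $p(r)=\sum_j|\x(j)|^r$ for $r>0$, and define $\tilde p$ likewise. By
\eqref{eq:single},
\[
p(2)=a(0),\qquad p(2r)=p(r)^2-\sum_{d\ne0}|a(d)|^r,
\]
and the same holds for $\tilde p$. So $p(r)=\tilde p(r)$ for $r=2,4,8,\dots$.
If the multisets differed, the largest magnitude with different multiplicities
would make $p(r)-\tilde p(r)$ nonzero for large $r$.

\textit{Step 2: Nonuniqueness forces two extreme entries to have equal
magnitude.} Suppose that $\xt\not\sim\x$. Consider the planar sets
\begin{align*}
X_1&=\{(j,\log|\x(j)|):\x(j)\ne0\},\\
X_2&=\{(-j,\log|\x(j)|):\x(j)\ne0\},
\end{align*}
and define $Y_1,Y_2$ in the same way from $\xt$. Write $\hgt u$ for the
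height, or second coordinate, of a point $u$. We use three facts.
\begin{enumerate}
\item[(a)] $X_1+X_2=Y_1+Y_2$ as multisets. The sums are the points
$(d,\log|a(d)|)$, one for each nonzero difference $d$, and the points
$(0,2\log|\x(j)|)$, which agree by Step~1.
\item[(b)] $X_1$ is not a translate of $Y_1$ or $Y_2$. By Step~1 such a
translation would be horizontal, giving $\xt\sim\x$.
\item[(c)] If $\tau=(d,h)\ne0$ and one of the four sets contains both $u$ and
$u+\tau$, then $\tau$ determines $\hgt u$. Indeed $d\ne0$, and
\eqref{eq:single} gives $2\hgt u+h=\log|a(d)|$.
\end{enumerate}

Call $s\in\R$ \textit{generic} if $\ell_s(j,w)=j+sw$ is injective on the
additive group generated by the four sets. This group is countable, so all but
countably many $s$ are generic. Fix a generic $s$ and order the group by
$\ell_s$. For $n=1,2$, let $u_n$ and $v_n$ be the largest points of $X_n$ and
$Y_n$, and form the formal sums
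\[
f_n=\sum_{u\in X_n}z^{u-u_n},\qquad g_n=\sum_{v\in Y_n}z^{v-v_n},
\]
where $z^uz^v=z^{u+v}$. All four have coefficients in $\{0,1\}$ and leading
term $1$. By (a),
\begin{equation}\label{eq:top}
u_1+u_2=v_1+v_2
\end{equation}
and $f_1f_2=g_1g_2$, that is,
\[
(f_1-g_1)f_2=(g_2-f_2)g_1 .
\]
By (b), $f_1\ne g_1$. Hence $f_1-g_1$ and $g_2-f_2$ have the same leading term
$\pm z^\tau$, and $\tau\ne0$ because the constant terms cancel.

If the sign is $+$, then $z^\tau$ occurs in $f_1$ and $g_2$, so
$\hgt u_1=\hgt v_2$ by (c). If the sign is $-$, it occurs in $g_1$ and $f_2$,
so $\hgt u_2=\hgt v_1$, and \eqref{eq:top} again gives $\hgt u_1=\hgt v_2$.
Exchanging $Y_1$ and $Y_2$ shows that also $\hgt u_1=\hgt v_1$. Now
\eqref{eq:top} yields
\begin{equation}\label{eq:level}
\hgt u_1=\hgt u_2\quad\text{for every generic }s.
\end{equation}

\textit{Step 3: All magnitudes are then equal.} The functions
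$H_n(s)=\max_{X_n}\ell_s$ are continuous and piecewise linear, with slope
$\hgt u_n$ at a generic $s$. By \eqref{eq:level}, $H_1-H_2$ is constant.
Writing $u_1=(i,w)$ and $u_2=(-j,w)$, we have
\[
H_1(s)-H_2(s)=i+j .
\]
The support is collision free, so $\{i,j\}$ does not depend on the generic
$s$. Neither does $w=\log|\x(i)|=\log|\x(j)|$. But $w$ is the greatest height
in $X_1$ when $s$ is large, and the least when $-s$ is large. All nonzero
entries of $\x$ therefore have the same magnitude. This proves the lemma under
the first assumption.

\textit{Step 4: Equal magnitudes and $k\le5$.} By Step~1 we need only match
the supports. Shift both to have endpoints $0$ and $L$, which settles $k\le2$.
Let $L-b$ be the second largest distance. After mirroring where necessary, the
second point of both supports is $b$, which settles $k=3$.

If $c$ is the next to last point, the sum of all distances is $3L+(c-b)$ for
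$k=4$ and $4L+2(c-b)$ for $k=5$. So $c$ is common to both supports, which
settles $k=4$.

For $k=5$, the middle points $t$ and $\tilde t$ have the same set of distances
to $0,b,c,L$. Comparing the largest gives $\tilde t=t$ or $\tilde t=L-t$. In
the second case $t-b$ equals $\tilde t-b$ or $c-L+t$. The latter would give
the collision $b-0=L-c$. Hence $\tilde t=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
The difference $e$ of the two autocorrelations is nonzero at no more than
$q=2(k^2-k)+1$ lags $d$. The corresponding numbers $\omega^d$ are distinct,
because $P\ge2M-1$. By \eqref{eq:wk} and the symmetry of $e$, we have
$\sum_de(d)\omega^{\nu d}=0$ for the $q$ consecutive integers with
$|\nu|\le k^2-k$. This is a Vandermonde system, so $e=0$.

For prime $P$ and any $q$ distinct frequencies, $e=0$ follows instead from
Chebotarev's theorem: every square submatrix of the Fourier matrix of prime
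order is invertible (see \cite{Tao}). In both cases Lemma~\ref{lem:main} gives
$\xt\sim\x$.
\end{proof}

The Vandermonde step is the standard one behind Prony's method, and the count
$k^2-k+1$ for recovering the autocorrelation is already recorded in
\cite{JEH}.

Note that Theorem~\ref{thm:fourier} omits signals of constant magnitude with
$k\ge6$. They violate \eqref{eq:values}, but Definition~\ref{def:cf} alone
allows them. For $k=6$ uniqueness can fail, by the fourth example. For
$k\ge7$, Step~1 shows that uniqueness is equivalent to the assertion that a
collision free set of $k$ integers is determined by its differences, up to
shift and mirroring. This assertion is part of the Bekir--Golomb theorem
\cite{BG}. We have no simpler proof of it, and nothing proved above depends
on it.

\section{Conclusion}
For real measurement vectors, one factorization gives the uniqueness theorem
of Ohlsson and Eldar, their count $4k-1$, and the sharp count $2k$. For
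Fourier magnitudes, the hypotheses of their theorem need correction. Once this
is done, a comparison of leading terms shows that a signal with collision free
support can be ambiguous among equally sparse signals only if all its nonzero
entries have the same magnitude. The classification of sets with equal
differences is needed only for such signals, and only when $k\ge7$.

\end{document}
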